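# On Combining Superlinear Convergence with Feasibility and Descent at Every Function Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible Sequential Quadratic Programming (SQP) methods produce feasible iterates with decreasing objective values, but they also evaluate the problem functions at trial points that may have neither property. We show that such points can be eliminated. Given a Lipschitz bound on the gradients, the algorithm described here evaluates the functions only at feasible points, each with a lower objective value than the one before. Using first derivatives only, it converges one-step Q-superlinearly to any accumulation point at which the Hessians are locally Lipschitz, the Mangasarian–Fromovitz condition and quadratic growth hold, and the objective gradient is nonzero. Linear independence, strict complementarity and accuracy of the Hessian estimates are not assumed. A variant that may reject finitely many feasible points needs no condition on the objective gradient, and an unknown Lipschitz bound costs finitely many discarded evaluations. Conversely, when the bound exceeds three times the true constant, the Mangasarian–Fromovitz condition and a nonzero objective gradient are necessary for superlinear convergence of any deterministic method with the same guarantees.

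**Key words:** constrained optimization, sequential quadratic programming, feasibility, superlinear convergence, degeneracy, safe optimization.

## 1. Introduction

This note concerns the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } x\in X=\{x\in\mathbb R^n \mid g_j(x)\le 0,\ j=1,\dots,m\},$$

with smooth, possibly nonconvex, functions. Panier and Tits [13] start from the SQP direction, which solves

$$\min_d\ \tfrac12\langle d,H_kd\rangle+\langle\nabla f(x_k),d\rangle\quad\text{s.t. } g_j(x_k)+\langle\nabla g_j(x_k),d\rangle\le0,\ \ j=1,\dots,m. \tag{1.1}$$

They tilt it, correct it using constraint values at an auxiliary point, and search along an arc. The resulting iterates are feasible and decrease $f$. Convergence is two-step superlinear under linear independence of the active gradients, second order sufficiency, strict complementarity, and boundedness and accuracy assumptions on $H_k$.

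Later work lowered the cost of an iteration [10], weakened the regularity assumptions [9], [16], and removed the auxiliary evaluation near the solution by giving up monotone descent [5]. Anitescu [2] obtained local superlinear convergence under only the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. His method uses quadratic models of the constraints with exact Hessians, and its iterates need not be feasible.

All these methods may evaluate the constraints outside $X$. This is unacceptable when an evaluation is an experiment on a running plant, or a simulation that is meaningful only on $X$. We therefore ask that the sequence $\xi_0,\xi_1,\dots$ of *all* evaluation points satisfy

$$\xi_i\in X,\qquad f(\xi_{i+1})\le f(\xi_i). \tag{1.2}$$

Property (1.2) can be enforced with Lipschitz bounds, as in the moving balls method [3], [4] and the scheme of Bunin, François and Bonvin [7]; see [17], [18] for related safe and feasible first order methods. The rates established for these methods are linear or sublinear. Nabou and Necoara [12] obtain (1.2) from higher order Taylor majorants. Their superlinear rate is for convex problems with a uniformly convex objective, and it uses exact higher derivatives and Lipschitz bounds on them.

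We combine (1.2) with one-step superlinear convergence on nonconvex problems, using only values, gradients and a Lipschitz bound on the gradients. To our knowledge this has not been done before, even for nondegenerate problems. At the limit $x^*$ we assume Lipschitz Hessians, MFCQ, quadratic growth and $\nabla f(x^*)\ne0$. The last assumption and the knowledge of the bound can both be dropped if finitely many evaluations may be discarded. In that form the result applies at every solution covered by the rate theorem of [13]. We also prove lower bounds. They show that MFCQ and $\nabla f(x^*)\neq0$ are exactly what (1.2) requires when the bound is conservative by more than a factor of three, and that order two cannot be exceeded at a boundary solution.

The idea is as follows. To guarantee (1.2) in advance for a step of length $\ell$, one needs a margin of order $\ell^2$ in the constraints and in the objective. A step to the immediate vicinity of $x^*$ can thus be guaranteed when

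$$r=\frac{\|x-x^*\|^2}{f(x)-f(x^*)}$$

is small. If $\nabla f(x^*)\ne0$, the constraint margin left by such a step keeps the next value of $r$ small, so fast convergence sustains itself. To reach this regime, the algorithm deliberately limits the decrease of $f$ and approaches $x^*$ almost along a level surface.

The algorithms are described in Section 2 and the results are stated in Section 3. Section 4 deals with implementation, including an unknown Lipschitz bound, and Section 5 contains final remarks. Proofs are collected in an appendix.

## 2. A class of algorithms

Vector norms are Euclidean, and $I(x)=\{j\mid g_j(x)=0\}$. We make two standing assumptions.

**A1.** A point $x_0\in X$ is available.

**A2.** The gradients of $f,g_1,\dots,g_m$ are Lipschitz on $\mathbb R^n$ with a known constant $M>0$.

Each $h\in\{f,g_1,\dots,g_m\}$ then satisfies

$$h(x+s)\le h(x)+\langle\nabla h(x),s\rangle+\tfrac M2\|s\|^2. \tag{2.1}$$

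For $x\in X$ let

$$\psi(x,d)=\max\Big\{\langle\nabla f(x),d\rangle,\ \max_j\big[g_j(x)+\langle\nabla g_j(x),d\rangle\big]\Big\}.$$

This function is convex in $d$, and $\psi(x,0)=0$. Call a step $s$ *certified* at $x$ if $\psi(x,s)+M\|s\|^2\le0$. By (2.1), a certified step satisfies

$$f(x+s)\le f(x)-\tfrac M2\|s\|^2,\qquad g_j(x+s)\le-\tfrac M2\|s\|^2\quad\forall j. \tag{2.2}$$

We use the direction of Pironneau and Polak [14], as does [13]. It is the minimizer $d^1(x)$ in

$$-\theta(x)=\min_d\ \{\psi(x,d)+M\|d\|^2\}. \tag{2.3}$$

Strong convexity gives $M\|d^1(x)\|^2\le\theta(x)$. With $\Lambda$ the unit simplex of vectors $(\lambda_0,\dots,\lambda_m)$, duality gives

$$\theta(x)=\min_{\lambda\in\Lambda}\Big\{-\sum_{j\ge1}\lambda_jg_j(x)+\frac1{4M}\Big\|\lambda_0\nabla f(x)+\sum_{j\ge1}\lambda_j\nabla g_j(x)\Big\|^2\Big\}. \tag{2.4}$$

Thus $\theta$ is continuous and nonnegative on $X$, and it vanishes exactly at the Fritz John points. In particular, $\theta(x)>0$ implies $\nabla f(x)\neq0$. By convexity,

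$$\psi(x,td^1(x))+M\|td^1(x)\|^2\le-t\theta(x),\qquad t\in[0,1]. \tag{2.5}$$

The algorithm also uses a *predictor* $d_k^0$, an estimate of the step to the solution, for which three choices are given below. Projecting a proposed step and then shortening it by means of Lipschitz bounds is an idea found in [7]. The margins, the equality constraint in (2.8) and the damping in Step 3.*iii* are what produce the superlinear rate.

**Algorithm 2.1**

*Parameters.* $\kappa\in\{0,1\}$; a continuous map $\tau:[0,\infty)\to[0,1]$ with $\tau(0)=0$ and $\tau(\theta)\ge\min\{1,\theta^{1/8}\}$.

*Data.* $x_0\in X$.

*Step 0. Initialization.* Set $k=0$.

*Step 1. Prediction.* Let $\theta_k=\theta(x_k)$ and stop if $\theta_k=0$. Obtain $d_k^0$ with $\|d_k^0\|\le\theta_k^{1/4}$. Set

$$\tau_k=\tau(\theta_k),\qquad \eta_k=\min\{\tfrac12,\|d_k^0\|^{1/4}\},\qquad b_k=4M\|d_k^0\|^2+\kappa\theta_k^{3/2}.$$

*Step 2. Full step.* Let $s_k$ solve

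$$\min_s\|s-d_k^0\|^2\quad\text{s.t. } g_j(x_k)+\langle\nabla g_j(x_k),s\rangle\le-b_k\quad\forall j. \tag{2.6}$$

Call $s_k$ *admissible* if it exists, is nonzero, and $\|s_k-d_k^0\|\le\eta_k\|d_k^0\|$. If $s_k$ is admissible and

$$\langle\nabla f(x_k),s_k\rangle+M\|s_k\|^2\le-\tau_k^2\theta_k, \tag{2.7}$$

set $y_k=x_k$ and $x_{k+1}=x_k+s_k$, and go to Step 4.

*Step 3. Level step.*

*i.* Let $p_k$ solve

$$\begin{aligned}\min_p\ \|p-\tfrac12d_k^0\|^2\quad\text{s.t. }\ &\langle\nabla f(x_k),p\rangle=-\tau_kM\|d_k^0\|^2,\\ &g_j(x_k)+\langle\nabla g_j(x_k),p\rangle\le-\tau_kM\|d_k^0\|^2\quad\forall j.\end{aligned} \tag{2.8}$$

If (2.8) is infeasible or $\|p_k-\frac12d_k^0\|>\eta_k\|d_k^0\|$, use instead

$$p_k=\tfrac12d_k^0-\eta_k\|d_k^0\|\,\nabla f(x_k)/\|\nabla f(x_k)\|.$$

*ii.* Let $t_k$ be the largest $t\in[0,\tau_k]$ for which $tp_k$ is certified at $x_k$. Set $y_k=x_k+t_kp_k$.

*iii.* Set $x_{k+1}=y_k+\tau_k^2d^1(y_k)$.

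*Step 4. Update.* Increase $k$ by one and return to Step 1. □

Functions and gradients are evaluated only at the points $x_k$ and $y_k$, and a zero step causes no new evaluation. The number $t_k$ is found from scalar quadratic inequalities.

In the *relaxed version* of the algorithm, the functions are evaluated at $x_k+s_k$ whenever $s_k$ is admissible, and (2.7) is replaced by

$$f(x_k+s_k)\le f(x_k)-\tau_k^2\theta_k. \tag{2.7'}$$

By (2.1), test (2.7) implies (2.7′). We call the algorithm with (2.7) the *strict version*.

The first two predictors use $\kappa=0$ and, as in [2], a quadratic model of each function:

$$q_0(d)=\langle\nabla f(x_k),d\rangle+\tfrac12\langle d,B_{0,k}d\rangle,\qquad q_j(d)=g_j(x_k)+\langle\nabla g_j(x_k),d\rangle+\tfrac12\langle d,B_{j,k}d\rangle .$$

We require $q_j(d_k^0)\le0$ for $j=0,\dots,m$. We also require that either $\|d_k^0\|=\theta_k^{1/4}$ or, for some $\lambda\in\Lambda$,

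$$-\sum_{j\ge1}\lambda_jq_j(d_k^0)+\Big\|\sum_{j\ge0}\lambda_j\nabla q_j(d_k^0)\Big\|^2\le\theta_k^4. \tag{2.9}$$

Such a vector can always be found by solving finitely many convex quadratic programs (Section 4).

* **Secant predictor.** The initial matrices $B_{j,0}$ are arbitrary symmetric matrices. After each evaluation, reached by a step $s$ from $x\in\{x_k,y_k\}$, the matrix $B$ of each function $h$ receives Powell's symmetric Broyden update [15]:
$$B^+=B+\frac{ws^T+sw^T}{\|s\|^2}-\frac{\langle w,s\rangle ss^T}{\|s\|^4},\qquad w=\nabla h(x+s)-\nabla h(x)-Bs. \tag{2.10}$$
The $B_{j,k}$ are the matrices held at the start of iteration $k$.
* **Newton predictor.** The $B_{j,k}$ are the exact Hessians at $x_k$, assumed to exist.
* **SQP predictor.** Here $\kappa=1$, and $d_k^0$ is the solution of (1.1), scaled down to length $\theta_k^{1/4}$ if it is longer. The $H_k$ are symmetric positive definite.

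## 3. Convergence results

### 3.1. Global convergence

The first two results hold under A1 and A2, for any predictor.

**Proposition 3.1.** In both versions, every evaluation point after $x_0$ is strictly feasible, $f(x_{k+1})<f(x_k)$, and

$$f(y_k)\le f(x_k)-\tfrac M2\|y_k-x_k\|^2,\qquad f(x_{k+1})\le f(y_k)-\tau_k^2\theta(y_k). \tag{3.1}$$

In the strict version, each evaluation gives a lower objective value than the preceding one. □

**Proposition 3.2.** The final iterate, if there is one, and every accumulation point of $\{x_k\}$ are Fritz John points. They are therefore Karush–Kuhn–Tucker (KKT) points whenever they satisfy MFCQ. □

### 3.2. Rate of convergence

Suppose from now on that the algorithm does not stop. We consider a point $x^*\in X$ with the following properties.

**A3.** Near $x^*$, the functions $f$ and $g_j$ have Lipschitz continuous Hessians.

**A4.** (MFCQ) Some $v$ satisfies $\langle\nabla g_j(x^*),v\rangle<0$ for all $j\in I(x^*)$.

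**A5.** (Quadratic growth) For some $\sigma>0$, $f(x)\ge f(x^*)+\sigma\|x-x^*\|^2$ for all $x\in X$ near $x^*$.

A KKT multiplier $\mu^*$ then exists, although it need not be unique. We fix one and write

$$e_k=x_k-x^*,\qquad\Delta_k=f(x_k)-f(x^*),\qquad\Phi(z)=\max\{f(z)-f(x^*),g_1(z),\dots,g_m(z)\}.$$

The notation $\alpha_k\asymp\beta_k$ means that $\alpha_k=O(\beta_k)$ and $\beta_k=O(\alpha_k)$.

**Proposition 3.3.** Let A1–A5 hold. If $x^*$ is an accumulation point of $\{x_k\}$, or if $x_0$ is close enough to $x^*$, then $x_k\to x^*$ and $\sum_k\Delta_k^{1/2}<\infty$. □

In Propositions 3.4–3.6 we assume A1–A5, that $x_k\to x^*$, and that

$$\nabla f(x^*)\neq0\quad\text{or the relaxed version is used.} \tag{3.2}$$

The central fact is that an accurate predictor eventually leads to full steps.

**Proposition 3.4.** Suppose that

$$\|d_k^0\|\asymp\|e_k\|,\qquad\Phi(x_k+d_k^0)=O(\|e_k\|^2),\qquad\|e_k+d_k^0\|=o(\|e_k\|)+\kappa\,O(\Delta_k). \tag{3.3}$$

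Then the full step is taken for all large $k$, $\Delta_{k+1}=o(\Delta_k)$, and

$$e_{k+1}=e_k+d_k^0+O(\|e_k\|^2+\kappa\Delta_k^{3/2}). \tag{3.4}$$

□

For the secant predictor, the usual Dennis–Moré condition can be proved and need not be assumed. Let $A_0=\nabla^2f(x^*)$ and $A_j=\nabla^2g_j(x^*)$.

**Proposition 3.5.** With the secant or the Newton predictor, $d_k^0\ne0$ for large $k$, the matrices $B_{j,k}$ are bounded, and $(B_{j,k}-A_j)d_k^0=o(\|d_k^0\|)$ for $j=0,\dots,m$. □

Call $x^*$ *nondegenerate* if the active gradients are linearly independent, $\mu_j^*>0$ for $j\in I(x^*)$, and $W=A_0+\sum_j\mu_j^*A_j$ is positive definite on the orthogonal complement of the active gradients. This implies A4 and A5. For the SQP predictor we use the hypotheses of [13], imposed along $d_k^0$.

**A6.** The point $x^*$ is nondegenerate, the $H_k$ are bounded and uniformly positive definite, and $P_k(H_k-W)P_kd_k^0=o(\|d_k^0\|)$. Here $P_k$ is the orthogonal projector onto $\{\nabla g_j(x_k)\mid j\in I(x^*)\}^\perp$.

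**Proposition 3.6.** Conditions (3.3) hold for the secant and Newton predictors. Under A6 they also hold for the SQP predictor. □

We can now state the main result.

**Theorem 3.7.** Let A1 and A2 hold, and let $x^*$ be an accumulation point of $\{x_k\}$ satisfying A3–A5. Suppose that $\nabla f(x^*)\ne0$ or that the relaxed version is used. Then $x_k\to x^*$, with the following rates.

*i)* With the secant predictor, convergence is one-step Q-superlinear:
$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*ii)* With the Newton predictor, $\|e_{k+1}\|=O(\|e_k\|^{3/2})$. If $x^*$ is nondegenerate, $\|e_{k+1}\|=O(\|e_k\|^2)$.

*iii)* With the SQP predictor and A6, $\|e_{k+2}\|=o(\|e_k\|)$.

In all three cases $f(x_k)\to f(x^*)$ one-step Q-superlinearly, and each sufficiently late iteration evaluates the functions at $x_{k+1}$ only. □

### 3.3. Limits on the attainable rate

Let $\mathcal P_M$ be the class of problems $(P)$ whose functions have $M$-Lipschitz gradients. By a *method* we mean a deterministic rule that selects $\xi_{i+1}$ from $M$, the points $\xi_0,\dots,\xi_i$, and the germs of $f$ and $g$ at those points. It may thus use derivatives of any order. A method that stops is regarded as repeating its last point.

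A method is *safe* if all $\xi_i$ are feasible for every problem in $\mathcal P_M$ and every feasible $\xi_0$. It is *monotone* if $f(\xi_i)$ is nonincreasing in all these cases. The strict version of Algorithm 2.1 has both properties.

**Theorem 3.8.** Apply a safe method to a problem whose gradients are $L$-Lipschitz, with $0<L<M$. Let $x^*\in X$, and set
$$\epsilon_i=\min_{l\le i}\|\xi_l-x^*\|,\qquad\gamma=\sqrt{2L/(M-L)}.$$

*i)* If $I(x^*)\ne\emptyset$, there is $c>0$ such that $\epsilon_{i+1}\ge c\,\epsilon_i^2$ for all $i$.

*ii)* If MFCQ fails at $x^*$, then $\epsilon_{i+1}\ge\epsilon_i/(1+\gamma)$ for all $i$.

*iii)* If the method is monotone, $\xi_i\to x^*$ and $\nabla f(x^*)=0$, then $\epsilon_{i+1}\ge(1-\gamma)\epsilon_i$ for all $i$. □

By part *i)*, the quadratic rate in Theorem 3.7 is the best possible at a boundary solution. The other two parts give a characterization.

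**Corollary 3.9.** Let the gradients be $L$-Lipschitz with $M>3L>0$, and let $x^*\in X$ satisfy A3 and A5. A safe monotone method converging R-superlinearly to $x^*$ from some feasible $\xi_0\neq x^*$ exists if and only if MFCQ holds at $x^*$ and $\nabla f(x^*)\ne0$. In that case the strict version with the secant predictor converges Q-superlinearly from every feasible $x_0\ne x^*$ near $x^*$. □

## 4. Implementation

With the SQP predictor, a full step requires the three convex quadratic programs (1.1), (2.3) and (2.6). This is the same number as in [13].

The other two predictors can be computed without evaluating $f$ or $g$. Consider the model problem of minimizing $q_0$ subject to $q_j\le0$, $j\ge1$. Let $\hat\theta$ and $\hat d^1$ be the quantities (2.3) for this problem, with constant $\hat M=\max\{1,\max_j\|B_{j,k}\|\}$. Starting from $d=0$, repeat $d\leftarrow d+\hat d^1(d)$. Stop when $\hat\theta(d)\le\theta_k^4/(4\hat M)$, or at the first point where the polygonal path meets the sphere $\|d\|=\theta_k^{1/4}$.

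By (2.2) and (2.5), $q_0,\dots,q_m$ are nonpositive along the path. In the first stopping case, (2.4) gives (2.9). Each complete step lowers $q_0$ by at least $\theta_k^4/(4\hat M)$, and $q_0$ is bounded on the ball, so the procedure is finite.

If no Lipschitz bound is known, start with any $M=M_0>0$. At each evaluation, check (2.1) for the step just tried, first for the constraints and then for $f$. On a violation, discard the new point, double $M$, and restart from the point at which the step originated. The objective is then still evaluated only in $X$.

**Proposition 4.1.** Replace A2 by local Lipschitz continuity of the gradients, and use the restart rule.

*i)* If the gradients are $L$-Lipschitz, there are at most $\max\{0,\lceil\log_2(L/M_0)\rceil\}$ restarts.

*ii)* If the retained points $x_k,y_k$ have an accumulation point satisfying A3–A5, there are finitely many restarts.

In either case, Propositions 3.1–3.6 and Theorem 3.7 apply to the run that follows the last restart. □

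## 5. Concluding remarks

Under MFCQ and quadratic growth, and with Lipschitz Hessians, a feasible descent method can converge superlinearly with no line search and no auxiliary evaluation. If a Lipschitz bound on the gradients is known and $\nabla f(x^*)\ne0$, it need never discard a point. Binding constraints help here: by Theorem 3.8 *iii)*, with $M>3L$ the same guarantee rules out superlinear convergence to an unconstrained minimizer.

The rates are asymptotic, and no numerical tests are reported. We have not bounded the number of level steps that precede the fast phase, and it may be large when $M$ is very conservative. The secant predictor stores $m+1$ matrices, and we give no uniform bound on the length of its inner loop.

## Appendix. Proofs

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

**Proof of Proposition 3.1.** An admissible $s_k$ satisfies $0<\|s_k\|\le2\|d_k^0\|$. Hence (2.1) and (2.6) give

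$$g_j(x_k+s_k)\le-b_k/2<0\quad\forall j. \tag{A.1}$$

An accepted full step satisfies (2.7′). Both steps in Step 3 are certified, the second by (2.5), so (2.2) applies to them. They are not both zero, since $\theta_k>0$ and $\tau_k>0$. The second inequality in (3.1) follows from (2.7′) for a full step, and from (2.1) and (2.5) otherwise. □

**Proof of Proposition 3.2.** A final iterate has $\theta=0$. Suppose that $x_k\to\bar x$ along a subsequence. Then the monotone sequence $f(x_k)$ converges, so (3.1) gives $y_k-x_k\to0$ and $\tau_k^2\theta(y_k)\to0$. By continuity, $\tau(\theta(\bar x))^2\theta(\bar x)=0$, that is, $\theta(\bar x)=0$. □

The next three lemmas use A3–A5. They are error bounds of the kind studied under these assumptions in [1], [2], and we prove the forms we need.

Put $\phi_0=f-f(x^*)$, $\phi_j=g_j$, $a_j=\nabla\phi_j(x^*)$ and $J=\{0\}\cup I(x^*)$. Scale $v$ so that $\langle\nabla g_j(z),v\rangle\le-1$ for $j\in I(x^*)$ and $z$ near $x^*$. The KKT conditions give

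$$\phi_0(z)+\sum_j\mu_j^*g_j(z)=O(\|z-x^*\|^2),\qquad\nabla f(z)+\sum_j\mu_j^*\nabla g_j(z)=O(\|z-x^*\|). \tag{A.2}$$

Let $K=\{u\mid\langle a_j,u\rangle\le0,\ j\in J\}$. Since $a_0=-\sum_j\mu_j^*a_j$, we have $\langle a_0,u\rangle=0$ on $K$. Let $u(z)$ be the projection of $z-x^*$ onto $K$, and set
$$\pi(z)=-(z-x^*)+\tfrac12u(z).$$

**Lemma A.1.** For all $z$ near $x^*$, feasible or not,

$$\|z-x^*\|^2\le C\Phi(z),\qquad\|z-x^*-u(z)\|\le C\Phi(z). \tag{A.3}$$

Moreover, as $z\to x^*$,

$$\phi_0(z)+\langle\nabla f(z),\pi(z)\rangle=o(\Phi(z)),\qquad g_j(z)+\langle\nabla g_j(z),\pi(z)\rangle\le o(\Phi(z))\quad\forall j. \tag{A.4}$$

*Proof.* Let $w=z-x^*$ and $\Phi_+=\max\{\Phi(z),0\}$. The point $z'=z+\Phi_+v$ is feasible, so A5 gives
$$\sigma\|z'-x^*\|^2\le\phi_0(z')\le C\Phi_+.$$
Hence $\|w\|^2\le C\Phi_+$. It follows that $\Phi(z)>0$ for $z\ne x^*$, and the first bound holds.

For $j\in J$ we have $\langle a_j,w\rangle=\phi_j(z)+O(\|w\|^2)\le C\Phi(z)$. By Hoffman's bound [8], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $K$, this gives the second bound.

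Consequently $\pi(z)+w/2=O(\Phi(z))$. For $j\in J$, Taylor expansion yields

$$\begin{aligned}\phi_j(z)+\langle\nabla\phi_j(z),\pi(z)\rangle&=\langle a_j,w+\pi(z)\rangle+\langle A_jw,\tfrac12w+\pi(z)\rangle+o(\Phi(z))\\&=\tfrac12\langle a_j,u(z)\rangle+o(\Phi(z)).\end{aligned}$$

This proves (A.4) for $j\in J$. For $j\notin J$ the left side of (A.4) is negative near $x^*$. □

**Lemma A.2.** Let $z$ be near $x^*$, let $\epsilon\ge0$ be small, and let $\lambda\in\Lambda$ satisfy

$$\max_jg_j(z)\le\epsilon,\qquad-\sum_{j\ge1}\lambda_jg_j(z)\le\epsilon,\qquad\Big\|\sum_{j\ge0}\lambda_j\nabla\phi_j(z)\Big\|^2\le\epsilon.$$

Then $\lambda_0\ge c$ and $\Phi(z)\le C\epsilon$.

*Proof.* The first two inequalities give $\lambda_j=O(\epsilon)$ for $j\notin J$. Taking the inner product of $\sum_j\lambda_j\nabla\phi_j(z)$ with $v$ then gives $\sum_{j\in I(x^*)}\lambda_j\le C\lambda_0+C\sqrt\epsilon$. Since the $\lambda_j$ sum to one, $\lambda_0\ge c$.

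We may assume $\Phi(z)>\epsilon$, so that $\Phi(z)=\phi_0(z)$. Add the relations (A.4) with weights $\lambda_j$ and use $\|\pi(z)\|\le C\Phi(z)^{1/2}$. The result is
$$c\,\Phi(z)\le\epsilon+C\sqrt{\epsilon\,\Phi(z)}+o(\Phi(z)),$$
which implies the claim. □

**Lemma A.3.** Let $z\in X$ be near $x^*$. Every $d$ with $g_j(z)+\langle\nabla g_j(z),d\rangle\le0$ for all $j$ satisfies

$$-\langle\nabla f(z),d\rangle\le C\Phi(z)+C\Phi(z)^{1/2}\|d\|. \tag{A.5}$$

Furthermore,

$$c\,\Phi(z)\le\theta(z)\le-\langle\nabla f(z),d^1(z)\rangle\le C\Phi(z). \tag{A.6}$$

*Proof.* By the second relation in (A.2),
$$-\langle\nabla f(z),d\rangle\le-\sum_j\mu_j^*g_j(z)+C\|z-x^*\|\|d\|.$$
The first relation and (A.3) now give (A.5).

The direction $d^1=d^1(z)$ satisfies the linearized constraints, and $\theta(z)+M\|d^1\|^2\le-\langle\nabla f(z),d^1\rangle$. With (A.5), this yields $\|d^1\|=O(\Phi(z)^{1/2})$ and the last two inequalities in (A.6). The first follows from Lemma A.2, applied with the minimizer in (2.4) and $\epsilon=\max\{1,4M\}\theta(z)$. □

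For feasible $z$ near $x^*$ we have $\Phi(z)=f(z)-f(x^*)$. Thus, when $x_k\to x^*$,

$$\theta_k\asymp\Delta_k,\qquad\sigma\|e_k\|^2\le\Delta_k\le C\|e_k\|. \tag{A.7}$$

**Proof of Proposition 3.3.** Every step $s$ tried from a point $x\in\{x_k,y_k\}$ satisfies

$$\|s\|\le2\theta(x)^{1/4}+(\theta(x)/M)^{1/2}, \tag{A.8}$$

and the right side tends to zero as $x\to x^*$. Take a closed ball $U$ about $x^*$ on which A5 and (A.6) hold. Choose $\delta>0$ so that, if $\|x-x^*\|\le\delta$, then $x$ and every such $x+s$ lie in $U$.

By descent and A5, the pair of conditions
$$\|x-x^*\|\le\delta,\qquad f(x)-f(x^*)\le\sigma\delta^2$$
passes from each point of the sequence $x_0,y_0,x_1,\dots$ to the next. Under either hypothesis it holds at some point. If $x^*$ is an accumulation point, then $\Delta_k\to0$, and A5 gives $x_k,y_k\to x^*$. If $x_0$ is close to $x^*$, the sequence has an accumulation point in $U$, which equals $x^*$ by Proposition 3.2, (A.6) and A5.

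For large $k$, (3.1) and (A.6) give
$$\Delta_{k+1}\le(1-c\tau_k^2)\Phi(y_k)\le(1-c\Delta_k^{1/4})\Delta_k.$$
By concavity,
$$\Delta_k^{1/4}-\Delta_{k+1}^{1/4}\ge\frac{\Delta_k-\Delta_{k+1}}{4\Delta_k^{3/4}}\ge c\,\Delta_k^{1/2}.$$
Summing over $k$ completes the proof. □

**Lemma A.4.** Suppose that $x_k\to x^*$ and that, for large $k$, $d_k^0\neq0$, $b_k=O(\|d_k^0\|^{3/2})$ and $g_j(x_k)+\langle\nabla g_j(x_k),d_k^0\rangle\le C\|d_k^0\|^2$ for all $j$. Then $s_k$ is admissible for large $k$, and $s_k=d_k^0+O(b_k)$.

*Proof.* Both $d_k^0$ and $b_k$ tend to zero. For a large enough constant $C'$, the vector $d_k^0+C'b_kv$ is feasible for (2.6) when $k$ is large. Finally, $b_k=o(\|d_k^0\|^{5/4})=o(\eta_k\|d_k^0\|)$. □

**Proof of Proposition 3.4.** Throughout, $k$ is large. Let $z_k=x_k+d_k^0$. By (3.3) and (A.7),

$$b_k\asymp\|e_k\|^2+\kappa\Delta_k^{3/2}=O(\|d_k^0\|^{3/2}).$$

Since $0\le\Phi(z_k)=O(\|e_k\|^2)$, Taylor expansion gives

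$$g_j(x_k)+\langle\nabla g_j(x_k),d_k^0\rangle\le C\|e_k\|^2,\qquad\langle\nabla f(x_k),d_k^0\rangle\le-\Delta_k+C\|e_k\|^2.$$

By Lemma A.4, $s_k$ is admissible and $s_k=d_k^0+O(b_k)$. Therefore (3.4) holds whenever the full step is taken. Also,

$$\langle\nabla f(x_k),s_k\rangle+M\|s_k\|^2\le-\Delta_k+Cb_k, \tag{A.9}$$

$$\|e_k+s_k\|^2=o(\|e_k\|^2)+\kappa\,O(\Delta_k^2)+O(b_k^2)=o(b_k). \tag{A.10}$$

Note that $\tau_k\to0$, so $\tau_k^2\theta_k=o(\Delta_k)$.

Suppose first that $\nabla f(x^*)=0$, so that the relaxed version is in use. Then $\Delta_k\asymp\|e_k\|^2\asymp b_k$. By (A.10),
$$f(x_k+s_k)-f(x^*)=O(\|e_k+s_k\|^2)=o(\Delta_k).$$
Thus (2.7′) holds, and all the assertions follow.

Now let $\nabla f(x^*)\neq0$. Then $\mu^*\ne0$ and $\langle a_0,v\rangle\ge\sum_j\mu_j^*>0$. Put $r_k=\|e_k\|^2/\Delta_k$. We establish three claims.

*(a) There is $\bar r>0$ such that the full step is taken whenever $k$ is large and $r_k\le\bar r$.*

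The right side of (A.9) is at most $-(1-Cr_k-C\Delta_k^{1/2})\Delta_k$. For small $\bar r$ this implies (2.7), and hence (2.7′).

*(b) Along the indices $k$ at which the full step is taken, $r_{k+1}\to0$.*

By (A.1), (A.2) and (A.10),
$$\Delta_{k+1}\ge\tfrac12b_k\sum_j\mu_j^*-C\|e_{k+1}\|^2\ge c\,b_k,$$
while $\|e_{k+1}\|^2=o(b_k)$.

*(c) If $k$ is large and Step 3 is executed, then $\|e_{k+1}\|/\Delta_{k+1}\le\|e_k\|/\Delta_k$.*

At such indices $r_k>\bar r$ by (a). Hence $\Delta_k\asymp\|e_k\|^2$, and (3.3) gives $e_k+d_k^0=o(\|e_k\|)$. We construct a feasible point of (2.8) close to $\frac12d_k^0$. By (A.3) and (3.3),
$$\pi(x_k)=-\tfrac12e_k+O(\Delta_k),\qquad u(z_k)=e_k+d_k^0+O(\Delta_k)=o(\|e_k\|).$$
So the vector $\tilde p=\pi(x_k)+\frac12u(z_k)$ equals $\frac12d_k^0+O(\Delta_k)$. For $j\in J$,
$$\langle\nabla\phi_j(x_k),u(z_k)\rangle=\langle a_j,u(z_k)\rangle+o(\Delta_k).$$
Since $u(z_k)\in K$, (A.4) gives

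$$\langle\nabla f(x_k),\tilde p\rangle=-\Delta_k+o(\Delta_k),\qquad g_j(x_k)+\langle\nabla g_j(x_k),\tilde p\rangle\le o(\Delta_k),\quad j\in I(x^*).$$

Choose $\beta$ so that $\tilde p+\beta v$ satisfies the equality in (2.8). As $\tau_kM\|d_k^0\|^2=o(\Delta_k)$, we get
$$\beta=(1+o(1))\,\Delta_k/\langle a_0,v\rangle.$$
For $j\in I(x^*)$, the linearized constraint at $\tilde p+\beta v$ is then at most $o(\Delta_k)-\beta\le-\tau_kM\|d_k^0\|^2$. The remaining inequalities in (2.8) hold because $g_j(x^*)<0$.

Thus (2.8) is feasible, and its solution satisfies
$$p_k=\tfrac12d_k^0+O(\|d_k^0\|^2)=-\tfrac12e_k+o(\|e_k\|).$$
In particular, this solution is retained in Step 3.*i*, and $\|p_k\|\le\|d_k^0\|$. By convexity,
$$\psi(x_k,\tau_kp_k)\le-\tau_k^2M\|d_k^0\|^2\le-M\|\tau_kp_k\|^2,$$
so $t_k=\tau_k$.

By (A.6) and $\Phi(y_k)\le\Delta_k$, we have $d^1(y_k)=O(\|e_k\|)$ and $\langle\nabla f(y_k),d^1(y_k)\rangle=O(\Delta_k)$. Hence
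$$\|e_{k+1}\|=\|e_k+\tau_kp_k+\tau_k^2d^1(y_k)\|\le(1-\tau_k/3)\|e_k\|.$$
The equality in (2.8) gives $f(y_k)-f(x_k)=O(\tau_k^2\Delta_k)$. The bounds on $d^1(y_k)$ give $f(x_{k+1})-f(y_k)=O(\tau_k^2\Delta_k)$. Therefore
$$\Delta_{k+1}\ge(1-C\tau_k^2)\Delta_k.$$
Since $\tau_k\to0$, claim (c) follows.

If Step 3 were executed for all large $k$, then (c) would give $\|e_k\|=O(\Delta_k)$ and thus $r_k\to0$, contradicting (a). So the full step is taken infinitely often. By (a) and (b), each sufficiently late full step is followed by another, and $r_k\to0$. Finally, (2.1) and (A.9) give
$$\Delta_{k+1}\le Cb_k\le C(r_k+\Delta_k^{1/2})\Delta_k=o(\Delta_k).\qquad\square$$

**Proof of Proposition 3.5.** If $d_k^0=0$, then (2.9) and (2.4) give $\theta_k\le C\theta_k^4$, which is false for large $k$. The other assertions are immediate for the Newton predictor.

For the secant predictor we use the classical argument of [6], and then check that it applies along $d_k^0$. Fix $j$ and consider a late update (2.10). Put
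$$E=B-A_j,\qquad\Gamma=\int_0^1\nabla^2\phi_j(x+ts)\,dt-A_j,\qquad\Pi=I-\frac{ss^T}{\|s\|^2}.$$
Since $w=(\Gamma-E)s$, the update reads $E^+=\Pi E\Pi+(\Gamma-\Pi\Gamma\Pi)$. The map $N\mapsto\Pi N\Pi$ is an orthogonal projection for the Frobenius inner product, so

$$\|E^+\|_F^2\le\|E\Pi\|_F^2+\|\Gamma\|_F^2=\|E\|_F^2-\frac{\|Es\|^2}{\|s\|^2}+\|\Gamma\|_F^2.$$

Iteration $k$ makes at most three updates. By (A.6)–(A.8), each has $\|\Gamma\|_F^2=O(\Delta_k^{1/2})$, and these terms are summable by Proposition 3.3. Hence the matrices are bounded, and $\|Es\|/\|s\|\to0$ along the sequence of updates.

It remains to show that the first evaluated step of iteration $k$ makes an angle $O(\eta_k)$ with $d_k^0$. Boundedness of the matrices and $q_j(d_k^0)\le0$ give $\psi(x_k,d_k^0)\le C\|d_k^0\|^2$. By Lemma A.4, $s_k$ is admissible for large $k$. If the functions are evaluated at $x_k+s_k$, we are done.

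Otherwise the strict version is in use, $\nabla f(x^*)\ne0$, and Step 3 is executed. Both definitions of $p_k$ satisfy $\|p_k-\frac12d_k^0\|\le\eta_k\|d_k^0\|$. Both also satisfy $\langle\nabla f(x_k),p_k\rangle<0$. For the first this is the equality in (2.8), and for the second
$$\langle\nabla f(x_k),p_k\rangle\le C\|d_k^0\|^2-\|\nabla f(x_k)\|\,\|d_k^0\|^{5/4}<0.$$
Since $x_k$ is strictly feasible, $t_k>0$, and $t_kp_k$ is the required step. □

**Proof of Proposition 3.6.** Let $z_k=x_k+d_k^0$.

*Secant and Newton predictors.* By Proposition 3.5,
$$\omega_k:=\max_j\frac{\|(B_{j,k}-A_j)d_k^0\|}{\|d_k^0\|}+\|e_k\|+\|d_k^0\|\to0.$$
Taylor expansion gives

$$\begin{aligned}\nabla\phi_j(z_k)&=\nabla q_j(d_k^0)+O(\omega_k\|d_k^0\|),&&j\ge0,\\ g_j(z_k)&=q_j(d_k^0)+O(\omega_k\|d_k^0\|^2),&&j\ge1,\\ \phi_0(z_k)&=\Delta_k+q_0(d_k^0)+O(\omega_k\|d_k^0\|^2).\end{aligned} \tag{A.11}$$

Thus $\Phi(z_k)\le\Delta_k+C\omega_k\|d_k^0\|^2$. By (A.3),
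$$\|d_k^0\|^2\le2\|e_k\|^2+2\|z_k-x^*\|^2\le C\Delta_k+C\omega_k\|d_k^0\|^2.$$
So $\|d_k^0\|=O(\theta_k^{1/2})$. For large $k$ it follows that $\|d_k^0\|<\theta_k^{1/4}$, and (2.9) holds. By (A.11), Lemma A.2 applies at $z_k$ with $\epsilon=C(\omega_k\|d_k^0\|^2+\theta_k^4)$. Using (A.3) and (A.7), we obtain

$$c\,\|e_k+d_k^0\|^2\le\Phi(z_k)\le C(\omega_k\|d_k^0\|^2+\|e_k\|^4). \tag{A.12}$$

Since $\omega_k\to0$, this implies (3.3).

*SQP predictor.* Let $d$ solve (1.1). Comparison with the feasible vector $0$ gives $c\|d\|^2\le-\langle\nabla f(x_k),d\rangle$. By (A.5), $\|d\|=O(\theta_k^{1/2})$, so $d_k^0=d$ for large $k$. Constraints outside $I(x^*)$ are then inactive in (1.1), and linear independence shows that the multipliers of (1.1) tend to $\mu^*$. By strict complementarity, the active set of (1.1) is eventually $I(x^*)$.

Let $h_k$ be the vector with entries $g_j(x_k)$, and $R_k$ the matrix with columns $\nabla g_j(x_k)$, for $j\in I(x^*)$. Then
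$$R_k^Td_k^0=-h_k,\qquad R_k^Te_k=h_k+O(\|e_k\|^2).$$
Also $h_k=O(\Delta_k)$, by (A.2), feasibility and strict complementarity. Hence
$$(I-P_k)d_k^0=O(\Delta_k),\qquad(I-P_k)(e_k+d_k^0)=O(\|e_k\|^2).$$
Optimality in (1.1) gives $P_k(H_kd_k^0+\nabla f(x_k))=0$. Expanding the gradient of the Lagrangian gives $P_k\nabla f(x_k)=P_kWe_k+O(\|e_k\|^2)$. With A6, it follows that
$$P_kW(e_k+d_k^0)=P_k(W-H_k)d_k^0+O(\|e_k\|^2)=o(\|d_k^0\|)+O(\Delta_k).$$
For large $k$, $W$ is uniformly positive definite on the range of $P_k$. Therefore
$$\|e_k+d_k^0\|=o(\|d_k^0\|)+O(\Delta_k).$$
Now $\Delta_k=O(\|e_k\|)$, and (A.2) gives $\Delta_k=O(\|h_k\|+\|e_k\|^2)=O(\|d_k^0\|+\|e_k\|^2)$. These bounds yield the first and third conditions in (3.3). Finally, $g_j(z_k)=O(\|e_k\|^2)$ for $j\in I(x^*)$, and (A.2) yields the second. □

**Proof of Theorem 3.7.** Propositions 3.3, 3.4 and 3.6 give convergence, the final assertions and part *i)*.

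In case *iii)*, (3.3) and (3.4) give $\|e_{k+1}\|=o(\|e_k\|)+O(\Delta_k)=O(\|e_k\|)$. Since $\Delta_{k+1}=o(\Delta_k)$,
$$\|e_{k+2}\|=o(\|e_{k+1}\|)+O(\Delta_{k+1})=o(\|e_k\|).$$

In case *ii)*, $\omega_k=O(\|e_k\|)$, so (A.12) and (3.4) give order $3/2$. Suppose that $x^*$ is nondegenerate. Take $\lambda$ from (2.9) and put $\mu_j=\lambda_j/\lambda_0$, recalling that $\lambda_0\ge c$ by Lemma A.2. By (2.9), $\mu_j=O(\theta_k^4)$ for $j\notin I(x^*)$. Then (2.9) and (A.11) give
$$\nabla f(z_k)+\sum_{j\in I(x^*)}\mu_j\nabla g_j(z_k)=O(\|e_k\|^2).$$
By linear independence, $\mu_j\to\mu_j^*>0$ for $j\in I(x^*)$. For these $j$, (2.9) and (A.11) now give $g_j(z_k)=O(\|e_k\|^3)$.

The map
$$(z,\mu)\mapsto\Big(\nabla f(z)+\sum_{j\in I(x^*)}\mu_j\nabla g_j(z),\ \big(g_j(z)\big)_{j\in I(x^*)}\Big)$$
vanishes at $(x^*,\mu^*)$, and nondegeneracy makes its Jacobian there nonsingular. Hence $z_k-x^*=O(\|e_k\|^2)$, and (3.4) gives the quadratic rate. □

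**Proof of Theorem 3.8.** Let $\rho=\min_{l\le i}\|\xi_{i+1}-\xi_l\|$ and $D=\|\xi_{i+1}-x^*\|$. Then
$$\epsilon_i\le\rho+D,\qquad\epsilon_{i+1}=\min\{\epsilon_i,D\}.$$
For $0<a<\rho$, writing $t=\|x-\xi_{i+1}\|$, define

$$\chi(x)=\begin{cases}a^2/4-t^2/2,&t\le a/2,\\(a-t)^2/2,&a/2\le t\le a,\\0,&t\ge a.\end{cases}$$

This function has a 1-Lipschitz gradient and vanishes near $\xi_0,\dots,\xi_i$. Adding $(M-L)\chi$ to one of the problem functions therefore gives a problem in $\mathcal P_M$ on which the method produces the same points $\xi_0,\dots,\xi_{i+1}$. Apply safety to the problem with $g_j$ perturbed, and let $a\to\rho$. This gives

$$g_j(\xi_{i+1})\le-\tfrac14(M-L)\rho^2\quad\forall j. \tag{A.13}$$

For a monotone method, perturbing $f$ gives in the same way

$$f(\xi_{i+1})\le f(\xi_i)-\tfrac14(M-L)\rho^2. \tag{A.14}$$

Both inequalities also hold when $\rho=0$.

*i)* We may assume $\epsilon_0>0$. If $D\ge\epsilon_i/2$, then $\epsilon_{i+1}\ge\epsilon_i^2/(2\epsilon_0)$. Otherwise $\rho\ge\epsilon_i/2$ and $\epsilon_{i+1}=D$. For $j\in I(x^*)$, (A.13) then gives
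$$\tfrac1{16}(M-L)\epsilon_i^2\le-g_j(\xi_{i+1})\le(\|\nabla g_j(x^*)\|+L\epsilon_0)D.$$

*ii)* By Gordan's theorem of the alternative [11], failure of MFCQ means that some convex combination $h$ of the active constraints has $\nabla h(x^*)=0$. As $h(x^*)=0$, we have $h(\xi_{i+1})\ge-LD^2/2$. With (A.13) this gives $\rho\le\gamma D$, so $\epsilon_i\le(1+\gamma)D$.

*iii)* Monotonicity and $\nabla f(x^*)=0$ give
$$f(\xi_i)=\min_{l\le i}f(\xi_l)\le f(x^*)+L\epsilon_i^2/2.$$
Monotonicity and convergence give $f(\xi_{i+1})\ge f(x^*)$. By (A.14), $\rho\le\gamma\epsilon_i$, so $D\ge(1-\gamma)\epsilon_i$. □

**Proof of Corollary 3.9.** The condition $M>3L$ means $\gamma<1$. If MFCQ fails or $\nabla f(x^*)=0$, Theorem 3.8 gives $\|\xi_i-x^*\|\ge c^i\|\xi_0-x^*\|$ for any safe monotone method converging to $x^*$. This excludes R-superlinear convergence.

Conversely, suppose that both conditions hold. By MFCQ there are feasible points $x_0\ne x^*$ arbitrarily close to $x^*$. From any such point close enough to $x^*$, the iterates remain in the ball $U$ of the proof of Proposition 3.3, where $\theta$ vanishes only at $x^*$. Since $I(x^*)\neq\emptyset$ and the later iterates are strictly feasible, the algorithm does not stop. Proposition 3.3 and Theorem 3.7 *i)* apply. □

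**Proof of Proposition 4.1.** No violation can occur once $M\ge L$, which proves *i)*.

By (2.4), $\theta$ is nonincreasing in $M$, so (A.8) holds throughout with its right side computed for $M_0$. The points tried from any fixed point thus lie in a bounded set, and only finitely many restarts can occur at that point. Under the hypothesis of *ii)*, the first part of the proof of Proposition 3.3 shows that the retained points converge to $x^*$, and by (A.8) so do all evaluation points. The gradients are Lipschitz near $x^*$, so $M$ is doubled only finitely often.

Finally, the proofs of Propositions 3.1–3.6 and Theorem 3.7 use A2 only through local Lipschitz continuity of the gradients and through (2.1) at steps that are actually evaluated. Both hold after the last restart. □
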